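# Optimal Classification of Multivariate Categorical Responses by Kernelized Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kernelized discriminant analysis predicts $M$ categorical responses from $p$ normal predictors, including category combinations that never occur in the training data. We determine how many observations this requires. With the Hamming kernel, consistent estimation of the class means needs $n\gg pM$. We show that classification is much easier. Suppose the means and covariance are unknown, the response distribution is known, a separation condition holds, and $p\ge\log n$. Then the minimax excess risk is of order $\min(1,p\sqrt M/n)$ for both joint and Hamming loss, and maximum likelihood plug-in rules attain it. The factor $\sqrt M$ is needed only at exceptional noise levels: for joint classification, estimating all means and the covariance costs essentially no more than inflating the noise variance by $1+O(p/n)$. For Hamming loss, any well-separated fitted model is nearly Bayes optimal once its Kullback–Leibler divergence from the truth is $o(\sqrt M)$, and this order is sharp. This last result also covers sparse means and unknown dependence among the responses.

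**KEYWORDS:** Categorical data analysis; Kernel methods; Linear discriminant analysis; Minimax rates; Multi-label classification

## 1. Introduction

Let $X\in\mathbb R^p$ be a predictor and let $Y=(Y_1,\dots,Y_M)$ be a vector of categorical responses, with $Y_m\in[c_m]=\{1,\dots,c_m\}$. From an estimate of

$$\Pr(Y=v\mid X=x),\qquad v\in\mathcal C=[c_1]\times\cdots\times[c_M],\tag{1}$$

one may predict the whole vector (joint classification) or each component (marginal classification). Since $\mathcal C$ has at least $2^M$ elements, the combination to be predicted is typically absent from the training data when $M$ is large.

Jin, Zhang, and Molstad (2025) proposed kernelized discriminant analysis for this problem. They fit a normal linear discriminant model in which a discrete kernel links the means of different combinations. Their theory bounds the error of the estimated means when the covariance is known. It leaves open the question that motivates the method: how large must the sample size $n$ be, in terms of $M$ and $p$, to classify nearly as well as Bayes' rule?

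Existing theory does not answer this. Minimax rates are known for two classes (Cai and Zhang 2019). Analyses with a growing number $L$ of classes rely on observations from each class (Abramovich and Pensky 2019; Bing, Li, and Wegkamp 2024). The excess risk bound in the latter article contains the term $L^2\log(n)/n$, and here $L\ge2^M$. Deng, Zhang, and Molstad (2024) focus on bivariate responses. Keith-Norambuena and Bekios-Calfa (2026) obtain rates for estimating the discriminant subspace under additive label effects. One can also convert an estimation bound into a classification bound through Pinsker's inequality, but that route requires $n\gg pM$ even for the Hamming kernel.

In this article, we show that Bayes-optimal classification is possible long before the means can be estimated. For the Hamming kernel, under the assumptions of Section 2, our results are as follows.

1. For both joint and marginal classification, the worst-case excess risk can be made to vanish if and only if $n\gg p\sqrt M$. We obtain matching upper and lower rates.
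2. Averaged over the noise level, it vanishes once $n\gg p+M\log M$. When $p\ge M\log M$, this is the sample size needed for a single binary response.
3. For marginal classification, the fitted model need only be within Kullback–Leibler divergence $o(\sqrt M)$ of the truth. The two distributions may therefore be asymptotically singular.

Several earlier ideas enter the proofs. Treating estimation error as added noise is familiar from work on information rates of random channels (Lapidoth and Shamai 2002; Hassibi and Hochwald 2003). Our version concerns error probabilities at every fixed parameter value. Its decoupling step is related to sample amplification through sufficient statistics (Axelrod et al. 2022). Jiang and Zhang (2009) and Chen and Wu (2026) bound the score error of normal mixtures in terms of Hellinger distance, whereas we need a bound that remains useful when that distance is nearly maximal. Averaging over a small perturbation to avoid phase transitions appears in Montanari (2008). Our lower bound uses random binning (Cover 1975).

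## 2. Kernelized Discriminant Analysis

### 2.1. Multivariate Linear Discriminant Analysis Model

We assume that $\Pr(Y=v)=\pi_v$ and

$$X\mid Y=v\sim \mathrm N_p(\mu_v,\Sigma),\qquad v\in\mathcal C,\tag{2}$$

and we write $\Omega=\Sigma^{-1}$. The joint and Hamming risks of a rule $\hat y:\mathbb R^p\to\mathcal C$ are

$$R_J(\hat y)=\Pr\{\hat y(X)\ne Y\},\qquad R_H(\hat y)=\frac1M\sum_{m=1}^M\Pr\{\hat y_m(X)\neq Y_m\}.$$

Both are conditional on the training data. For $\bullet\in\{J,H\}$, let $R^*_\bullet(t)$ be the Bayes risk when $\Sigma$ is replaced by $t\Sigma$. The excess risk is $\mathcal E_\bullet(\hat y)=R_\bullet(\hat y)-R_\bullet^*(1)$.

### 2.2. Discrete Kernels and Separation

Let $\phi_1(v)$ list the main-effect indicators $\mathbf 1(v_m=j)$ for $m\in[M]$ and $j<c_m$. Let $\phi(v)\in\{0,1\}^d$ consist of $\phi_1(v)$, possibly followed by other binary features. The mean model is

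$$\mu_v=\eta+B\phi(v),\qquad \eta\in\mathbb R^p,\quad B\in\mathbb R^{p\times d}.\tag{3}$$

The Hamming kernel corresponds to $\phi=\phi_1$. The pair- and triple-agreement kernels add products of two or three indicators. Fix constants $\kappa,\kappa_0\in(0,1]$ and $\bar c\ge2$.

*Assumption 1.* $B^\top\Omega B\succeq\kappa I_d$.

*Assumption 2.* $2\le c_m\le\bar c$ for all $m$, and $\operatorname{Cov}\{\phi(Y)\}\succeq\kappa_0I_d$.

For one binary response, these are the usual lower bounds on the Mahalanobis distance and the class probabilities. Assumption 1 implies $d\le p$. We place no upper bound on the effects and no condition on the eigenvalues of $\Sigma$. Assumption 2 allows strong dependence, and most $\pi_v$ may be zero.

Throughout, $c$ and $C$ denote positive constants depending only on $(\kappa,\kappa_0,\bar c)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Under (3),

$$0\le R^*_\bullet(t)-R_\bullet^*(1)\le C\sqrt d\,(t-1),\qquad t\ge1.\tag{4}$$

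Indeed, $R_\bullet^*$ is nondecreasing because noise can always be added. The upper bound follows by applying Pinsker's inequality to the $d$-dimensional sufficient statistic $B^\top\Omega X$.

## 3. Estimation

### 3.1. Maximum Likelihood and Plug-In Rules

Let $(y_i,x_i)$, $i\in[n]$, be independent copies of $(Y,X)$. Put $\psi_v=(1,\{\phi(v)-\mathrm E\phi(Y)\}^\top)^\top$, so that $\mu_v=\Theta\psi_v$ for a matrix $\Theta$ whose last $d$ columns form $B$. Define

$$\Gamma=\sum_i\psi_{y_i}\psi_{y_i}^\top,\qquad \hat\Theta=\sum_ix_i\psi_{y_i}^\top\Gamma^{-1},\qquad \hat\mu_v=\hat\Theta\psi_v,\qquad \hat\Sigma=\frac1n\sum_i(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^\top .$$

These are the unpenalized estimators of Jin, Zhang, and Molstad (2025, eq. (6)). Let $\hat\Omega=\hat\Sigma^{-1}$ and $h_{uv}=\psi_u^\top\Gamma^{-1}\psi_v$. The centering of $\phi$ does not affect $\hat\mu_v$, $\hat\Sigma$ or $h_{uv}$. If an inverse does not exist, the rules below are defined arbitrarily.

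Let $\hat\pi$ be either $\pi$ or an estimate based on $y_1,\dots,y_n$. The plug-in rules $\hat y_J$ and $\hat y_H$ are the Bayes rules of the fitted model $(\hat\pi,\hat\mu,\hat\Sigma)$ for the two losses.

### 3.2. Noise-Adjusted Rules

We also use two rules indexed by $\delta\in(0,1]$. The first is

$$\hat y_J^\delta(x)=\operatorname*{arg\,max}_{v\in\mathcal C}\left\{\log\hat\pi_v-\frac{(x-\hat\mu_v)^\top\hat\Omega(x-\hat\mu_v)}{2(1+\delta)(1+h_{vv})}\right\}.\tag{5}$$

The factor $1+h_{vv}$ is the studentization used in predictive discrimination (Geisser 1964).

The second rule, $\hat y_H^\delta$, is randomized. It draws $t$ uniformly from $(0,\delta)$, adds $\mathrm N_p(0,t\hat\Sigma)$ noise to $x$, and applies the Hamming Bayes rule of the model $(\hat\pi,\hat\mu,(1+t)\hat\Sigma)$.

## 4. Theoretical Properties

All proofs are in the supplementary materials. Define

$$\epsilon_n=\frac{p+\log n}{n},\qquad \rho_n=(d+1)\exp\left\{-\frac{\kappa_0n}{8(d+1)}\right\}.$$

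The term $\rho_n$ bounds the probability that $\Gamma$ is nearly singular.

### 4.1. Joint Classification

*Theorem 1* (Estimation error as added noise). Suppose (2), (3) and Assumptions 1 and 2 hold, and $\hat\pi=\pi$. There is a constant $C_0$ such that, for $C_0\epsilon_n\le\delta\le1$,

$$\mathrm E\,R_J(\hat y_J^\delta)\le R_J^*(1+2\delta)+C\delta+\rho_n.\tag{6}$$

Moreover, the plug-in rule satisfies

$$\mathrm E\,\mathcal E_J(\hat y_J)\le C\sqrt d\,\epsilon_n.\tag{7}$$

If $\pi$ is estimated, both bounds hold with $\mathrm E\|\hat\pi-\pi\|_1$ added.

Apart from $\rho_n$, the price of estimation in (6) involves neither the number of classes nor the kernel. In contrast, the squared Mahalanobis error of $\hat\mu_Y$ is of order $pd/n$, which may diverge.

### 4.2. Marginal Classification

The next result is deterministic. It applies whatever kernel, penalty or estimate of $\pi$ produced the fit, and the true means need not satisfy (3).

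*Theorem 2* (Marginal classification with any fitted model). Suppose (2) holds and $c_m\le\bar c$. Let $(\hat\pi,\hat\mu,\hat\Sigma)$ be any model of the same form with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Suppose there is a matrix $W$ such that

$$W^\top\hat\mu_v-\phi_1(v)\ \text{ does not depend on }v,\qquad W^\top\hat\Sigma W\preceq\kappa^{-1}I.\tag{8}$$

Let $K=\mathrm{KL}(P\,\|\,\hat P)$, where $P$ and $\hat P$ are the true and fitted laws of $(Y,X)$.

(i) With $\zeta=\min\{1,(1+K)/\sqrt M\}$,
$$\mathcal E_H(\hat y_H)\le C\zeta\sqrt{\log(e/\zeta)}.$$

(ii) If $\hat\pi=\pi$, then $\mathcal E_H(\hat y_H)\le CD/\sqrt M$, where
$$D=\max_v\|\hat\Omega^{1/2}(\hat\mu_v-\mu_v)\|^2+\|\hat\Omega^{1/2}\Sigma\hat\Omega^{1/2}-I\|_F^2 .$$

(iii) For every $\delta\in(0,1]$,
$$R_H(\hat y^\delta_H)\le R_H^*(1+2\delta)+\frac{CK}{\delta M}.$$

Condition (8) involves only the fitted model, and holds if that model satisfies (3) and Assumption 1. Pinsker's inequality gives $\mathcal E_H(\hat y_H)\le\sqrt{2K}$, which is useful only when $K$ is small. Together with (i), it shows that $K=o(\sqrt M)$ suffices for the excess risk to vanish. The proof shows that the bounds in (i) and (ii) also hold for the mean squared error of the fitted probabilities $\Pr(Y_m=j\mid X)$, averaged over $m$.

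*Corollary 1* (Maximum likelihood). Suppose (2), (3) and Assumptions 1 and 2 hold, and let $K_n=pd/n+\mathrm E\,\mathrm{KL}(\pi\|\hat\pi)$. The rules of Section 3 satisfy

$$\mathrm E\,R_H(\hat y_H^\delta)\le R_H^*(1+2\delta)+\frac{CK_n}{\delta M}+\rho_n,$$

and $\mathrm E\,\mathcal E_H(\hat y_H)\to0$ whenever $K_n/\sqrt M\to0$. If $\hat\pi=\pi$, then $\mathrm E\,\mathcal E_H(\hat y_H)\le Cpd/(n\sqrt M)$.

### 4.3. Optimality

For the Hamming kernel, $M\le d\le\bar cM$. The upper bounds cannot then be improved, even with independent responses and a known covariance.

*Theorem 3* (Lower bound). Let $\phi=\phi_1$ and $p\ge6d$, let $\pi$ be uniform on $\mathcal C$, and let $\Sigma=I_p$. There is $c_1>0$, depending only on $\bar c$, such that for every $\kappa\in(0,1]$ and both losses,

$$\inf_{\hat y}\ \sup_{\eta,\,B:\ B^\top B\succeq\kappa I}\mathrm E\,\mathcal E_\bullet(\hat y)\ \ge\ c_1\min\left[1,\ \frac{pM}{n\{\sqrt{\kappa M}+\log(eM)\}}\right].\tag{9}$$

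Over the same class, every estimator of the means has worst-case error $\mathrm E\|\hat\mu_Y-\mu_Y\|^2\ge pM/(4n)$.

For fixed $\kappa$, (9) is of order $\min(1,p\sqrt M/n)$. Letting $\kappa\to0$ shows that some separation is necessary: without it, order $pM/\log(eM)$ observations are required. For binary responses, Section S.4 also proves (9) for a pairwise independent $\pi$ with $B^\top B\preceq CI$, so the bound does not depend on large effects.

Theorem 3 also shows that the order $\sqrt M$ in Theorem 2 is sharp. Let $M\to\infty$ with $n$ a large fixed multiple of $p\sqrt M$. The least squares fit with $\hat\Sigma=I$ has $K\le CpM/n$ with probability tending to one. This is an arbitrarily small multiple of $\sqrt M$, yet the worst-case excess risk stays bounded away from zero.

*Corollary 2* (Sample size for the Hamming kernel). Let $\phi=\phi_1$, $p\ge6d$ and $\kappa_0\le\bar c^{-2}$, and let $\pi$ be known. Consider all models satisfying (2), (3) and Assumptions 1 and 2.

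(i) The minimax excess Hamming risk is of order $\min(1,p\sqrt M/n)$. The same holds for the joint risk when $p\ge\log n$. Without that restriction, either minimax risk tends to zero if and only if $n/(p\sqrt M)\to\infty$.

(ii) Let $\mathrm E_t$ indicate that the training and test covariance is $t\Sigma$. For suitable $\delta$, every model in the class satisfies

$$\int_1^2\mathrm E_t\,\mathcal E_J(\hat y_J^\delta)\,dt\le C\epsilon_n+\rho_n,\qquad \int_1^2\mathrm E_t\,\mathcal E_H(\hat y_H^\delta)\,dt\le C\sqrt{p/n}+\rho_n .$$

Thus, when $p+M\log M\ll n\ll p\sqrt M$, the adjusted rules are nearly optimal except on a set of noise levels of vanishing measure. By part (i), no rule is nearly optimal throughout the class.

### 4.4. Unknown Dependence and Sparse Means

For independent responses with unknown marginals, the product of the empirical marginals has $\mathrm E\|\hat\pi-\pi\|_1\le C\sqrt{M/n}$, by subadditivity of squared Hellinger distance. The sample size requirements in Theorem 1 are therefore unchanged.

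For marginal classification we can allow much more. Suppose $\pi$ is an unknown log-linear model with all two-way interactions and bounded coefficients. It has $q\le CM^2$ coefficients, and rounding them to a grid of mesh $1/(nq)$ changes each $\log\pi_v$ by at most $2/n$. The averaged Bayes predictive estimator over $\mathcal N$ candidates has expected divergence at most that of the best candidate plus $(\log\mathcal N)/n$ (Yang and Barron 1999). Hence $\mathrm E\,\mathrm{KL}(\pi\|\hat\pi)=O\{M^2\log(nM)/n\}$.

By Corollary 1, with the Hamming kernel, $\hat y_H$ is then Bayes consistent when $n\gg\sqrt M(p+M\log M)$. For fixed $\delta$, the rule $\hat y_H^\delta$ has risk at most $R^*_H(1+2\delta)+o(1)$ when $n\gg p+M\log M$.

Finally, we consider sparse means with known covariance and centered predictors, as in Jin, Zhang, and Molstad (2025, sec. 5). Here $p$ may be much larger than $n$.

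*Corollary 3* (Sparse means). In the class of Corollary 2, suppose also that $\Sigma$ is known with eigenvalues in $[\kappa_0,1/\kappa_0]$, that $\mathrm EX=0$, and that $\operatorname{Cov}\{\phi(Y)\}\preceq\kappa_0^{-1}I$. Let $B$ have at most $s$ nonzero rows, where $6d\le s\le p$ and $\log p=O(M)$. Then the minimax excess Hamming risk tends to zero if and only if $n/(s\sqrt M)\to\infty$.

## 5. Discussion

Mean estimation error understates what kernelized discriminant analysis can do. With the Hamming kernel, the means require $n\gg pM$, while classification requires $n\gg p\sqrt M$. At most noise levels, $n\gg p+M\log M$ is enough.

Three limitations remain. First, our results are statistical: evaluating the rules involves a maximum or sum over $\mathcal C$. Second, the general upper bounds have been matched by lower bounds only for the Hamming kernel. Third, the sparse result assumes a known covariance. Sharp rates for sparse discriminant vectors with an unknown dense covariance are not obtained here.

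## Supplementary Materials

### S.1. Preliminaries

We use the Pinsker, Gaussian Poincaré and Donsker–Varadhan inequalities, and the following published results.

**(F1)** The singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+x)$. Each side fails with probability at most $e^{-x^2/2}$ (Wainwright 2019, Theorem 6.1).

**(F2)** Let $\Gamma$ be a sum of independent $k\times k$ positive semidefinite matrices of norm at most $L$, with $aI\preceq\mathrm E\Gamma\preceq bI$. Then $\Pr\{\lambda_{\min}(\Gamma)<a/2\}\le ke^{-a/(8L)}$ and $\mathrm E\|\Gamma\|\le2b+L\log k$ (Tropp 2015, Theorem 5.1.1).

**(F3)** For $p\le N-4$, the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within total variation $2(p+3)/(N-p-3)$ of $\mathrm N_p(0,I)$ (Diaconis and Freedman 1987).

**(F4)** A quadratic polynomial $r$ of a normal vector satisfies $\|r\|_{L^k}\le(k-1)\|r\|_{L^2}$ for $k\ge2$ (Janson 1997, chap. 5).

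**(F5)** If $f_t$ and $\hat f_t$ are finite normal mixtures convolved with $\mathrm N(0,tI)$, then $\frac{d}{dt}\mathrm{KL}(f_t\|\hat f_t)=-\frac12\int f_t\|\nabla\log(f_t/\hat f_t)\|^2$ (Verdú 2010). For a finitely supported vector $\sigma$ and independent standard normal $Z$, the derivative in $\theta$ of the entropy of $\sigma$ given $\sqrt\theta\sigma+Z$ is minus one half of the minimum mean squared error (Guo, Shamai, and Verdú 2005).

Since $\|\psi_v\|^2\le d+1$, (F2) shows that $\mathcal A=\{\Gamma\succeq(\kappa_0n/2)I\}$ has probability at least $1-\rho_n$. On $\mathcal A$,

$$\|\Gamma^{-1}\psi_v\|\le C\sqrt d/n,\qquad |h_{uv}|\le Cd/n.\tag{S.1}$$

If $n\ge d^{3/2}$, then $\rho_n\le Cd^4/n^3\le Cd/n$. This absorbs $\rho_n$ into the plug-in bounds, which are trivial for smaller $n$.

### S.2. Proof of Theorem 1

The first lemma says that reducing the noise can remove only a little mass from a convex set, in any dimension.

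*Lemma S.1.* Let $V\subseteq\mathbb R^p$ be open and convex, let $Z\sim\mathrm N_p(0,I)$, and let $\lambda\ge1$. Then $\Pr(Z\in V,\ Z/\lambda\notin V)\le(\lambda-1)/4$.

*Proof.* Assume $V$ is nonempty. The set $V^+=\bigcup_{s\ge1}sV$ is open and convex, and it contains $\lambda V^+$. If $z\in V\cap\lambda V^+$, then $z/\lambda$ lies between two points of $V$, so it lies in $V$. The probability is therefore at most $\Pr(Z\in V^+)-\Pr(Z\in\lambda V^+)$.

Let $z_0$ be the point of least norm in the closure of $V^+$. Convexity gives $\lambda V^+\supseteq V^++(\lambda-1)z_0$. For $u\ge0$, the set $V^++uz_0$ lies in $\{z:z^\top z_0\ge\|z_0\|^2\}$. Hence

$$-\frac{d}{du}\Pr(Z\in V^++uz_0)=\mathrm E\{Z^\top z_0\,\mathbf 1(Z\in V^++uz_0)\}\le\frac{\|z_0\|e^{-\|z_0\|^2/2}}{\sqrt{2\pi}}\le\frac14 .$$

Integrate over $0\le u\le\lambda-1$. ∎

By affine equivariance, take $\Sigma=I$. We may assume that $\epsilon=\epsilon_n$ is below a small constant. Condition on training responses in $\mathcal A$.

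Changing the law of the new response $Y$ from $\pi$ to $\hat\pi$ changes every risk, including the Bayes risk, by at most $\|\hat\pi-\pi\|_1/2$. Assumption 2 is not used again, so it suffices to treat $\hat\pi=\pi$.

*Step 1: Decoupling the test point from the fit.* Given $Y=v$, define

$$b_u=\frac{1+h_{uv}}{\sqrt{1+h_{vv}}},\qquad G=\frac{X-\hat\mu_v}{b_v}\sim\mathrm N_p(0,I).$$

The rows of $\hat\Theta$ are independent with covariance $\Gamma^{-1}$. The covariance of row $j$ with $G_j$ is $-\Gamma^{-1}\psi_v/b_v$. It follows that $\hat\Theta+G\psi_v^\top\Gamma^{-1}/b_v$, $G$ and $\hat\Sigma$ are mutually independent.

Let $G'$ be an independent copy of $G$, let $N=n-d$, and set

$$\Theta^\circ=\hat\Theta+\frac{(G-G')\psi_v^\top\Gamma^{-1}}{b_v},\qquad \Sigma^\circ=\frac{n\hat\Sigma+GG^\top}{N},\qquad U=(\Sigma^\circ)^{-1/2}G,\qquad U'=(\Sigma^\circ)^{-1/2}G'.$$

Then $\Theta^\circ$ has the same law as $\hat\Theta$, whatever $v$ is. Also, $N\Sigma^\circ=\mathbf Z^\top\mathbf Z$ for an $N\times p$ standard normal matrix $\mathbf Z$ with last row $G^\top$. By rotational invariance, $\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$ is a uniform orthonormal frame independent of $\mathbf Z^\top\mathbf Z$. Consequently:

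- $\Theta^\circ$, $\Sigma^\circ$ and $Y$ are mutually independent;
- $U$ has the law in (F3) and is independent of $(\Theta^\circ,\Sigma^\circ,G',Y)$.

Write $\mu_u^\circ=\Theta^\circ\psi_u$ and $\Delta_u=(\Sigma^\circ)^{-1/2}(\mu_u^\circ-\mu_v^\circ)$. Substitution gives

$$(\Sigma^\circ)^{-1/2}(X-\hat\mu_u)=b_uU-\Delta_u-(b_u-b_v)U'.\tag{S.2}$$

*Step 2: Comparing scores.* By (F1), the following event $\mathcal G$ has probability at least $1-C/n$:

$$I/2\preceq\Sigma^\circ\preceq2I,\qquad\|\Theta^\circ-\Theta\|\le\sqrt\kappa/2,\qquad\|U'\|^2\le Cn\epsilon .$$

Likewise $\|U\|^2\le Cn\epsilon$ with probability at least $1-C/n$. We work on both events.

On $\mathcal G$, Assumption 1 shows that $\Delta_u$ is the image of $\phi(u)-\phi(v)$ under a matrix with smallest singular value at least $\sqrt{\kappa/8}$. Since $b_u-b_v=\psi_v^\top\Gamma^{-1}(\psi_u-\psi_v)/b_v$, (S.1) yields a vector $\gamma$, determined by $(\Theta^\circ,\Sigma^\circ,v)$, with

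$$b_u-b_v=\gamma^\top\Delta_u\ \text{ for all }u,\qquad\|\gamma\|\le C\sqrt d/n.$$

In particular $\|\gamma\|\|U'\|\le C\epsilon$. Put $\tilde Z=(I+\gamma U'^\top)U$. Given $(\Theta^\circ,\Sigma^\circ,G',Y)$ in $\mathcal G$, (F3) and Pinsker's inequality show that $\tilde Z$ is within total variation $C\epsilon$ of a standard normal vector $Z$.

Let $q_u=(X-\hat\mu_u)^\top\hat\Omega(X-\hat\mu_u)$. We have $(\Sigma^\circ)^{1/2}\hat\Omega(\Sigma^\circ)^{1/2}=(n/N)(I-UU^\top/N)^{-1}$. The last inverse dominates $I$, and $U$ is its eigenvector with eigenvalue $\beta=1+O(\epsilon)$. Therefore (S.2) gives

$$q_u\ge\frac nN\left\{b_u^2\beta\|U\|^2-2b_u\beta\,\tilde Z^\top\Delta_u+(1-C\epsilon)\|\Delta_u\|^2\right\},\tag{S.3}$$

with equality at $u=v$. Let $\omega_u=(\psi_u-\psi_v)^\top\Gamma^{-1}(\psi_u-\psi_v)\le C\|\Delta_u\|^2/n$. The identity

$$(1+h_{uu})(1+h_{vv})-(1+h_{uv})^2=(1+h_{vv})\omega_u-(h_{uv}-h_{vv})^2$$

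shows that $b_u^2/(1+h_{uu})\ge1-\omega_u$. Hence, for a deterministic $\tau=C\epsilon\le1/5$ and some $s_u\in[1-\tau,1+\tau]$,

$$\frac{q_u}{2(1+h_{uu})}-\frac{q_v}{2(1+h_{vv})}\ge\frac{1-\tau}2\|\Delta_u\|^2-s_u\tilde Z^\top\Delta_u\qquad\text{for all }u.\tag{S.4}$$

*Step 3: Reduction to a Bayes rule.* Define the open convex set

$$V_v(r)=\left\{z:\ z^\top\Delta_u<\tfrac r2\|\Delta_u\|^2+\log(\pi_v/\pi_u)\ \text{ for all }u\ne v\right\}.$$

Let $A^\circ(t)$ be the Bayes probability of correct joint classification in the model $(\pi,\mu^\circ,t\Sigma^\circ)$. Then $A^\circ(1/r)=\sum_v\pi_v\Pr_Z\{\sqrt rZ\in V_v(r)\}$.

Take $r=(1-\tau)/(1+\delta)$. By (S.4), rule (5) is correct if both points $(1\pm\tau)\tilde Z/(1+\delta)$ lie in $V_v(r)$. For $\delta\ge4\tau$, both coefficients lie in $[r,\sqrt r]$. By convexity, it suffices that $r\tilde Z$ and $\sqrt r\tilde Z$ lie in $V_v(r)$.

Replace $\tilde Z$ by $Z$, apply Lemma S.1, and use the independence of $Y$ and $(\Theta^\circ,\Sigma^\circ)$. This gives

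$$\Pr\{\hat y_J^\delta(X)=Y\}\ge\mathrm EA^\circ(1/r)-C\delta.\tag{S.5}$$

*Step 4: Return to the true model.* We claim that for $1\le t\le3$ and $t'=t+\max_vh_{vv}$,

$$\mathrm EA^\circ(t)\ge1-R_J^*(t')-C\epsilon.\tag{S.6}$$

In the model $(\pi,\mu^\circ,t\Sigma^\circ)$, use the Bayes rule of $(\pi,\mu,t'I)$. Let $S_v$ be its open convex decision regions, and let $\Phi_v(s)=\Pr(\mu_v+\sqrt sZ\in S_v)$.

We have $\mu_v^\circ-\mu_v\sim\mathrm N_p(0,h_{vv}I)$. Also, $(\Sigma^\circ)^{1/2}Z$ has the law of $\mathbf Z^\top g/\sqrt N$ for an independent standard normal $g$, and hence that of $(\chi_N^2/N)^{1/2}Z$. Therefore

$$\mathrm EA^\circ(t)\ge\sum_v\pi_v\,\mathrm E\,\Phi_v(h_{vv}+t\chi^2_N/N).$$

Differentiating the normal density gives $|\Phi_v'|\le C\sqrt p$ and $|\Phi_v''|\le Cp$ on $[1/2,\infty)$. Since $0\le\Phi_v\le1$, the first-order Taylor remainder at $s_0=h_{vv}+t$ is at most $Cp(s-s_0)^2$ in absolute value for every $s>0$. So the last expectation is at least $\Phi_v(s_0)-Cp/n$. Lemma S.1 gives $\Phi_v(s_0)\ge\Phi_v(t')-Cd/n$, proving (S.6).

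For $C_0$ large, $1/r+\max_vh_{vv}\le1+2\delta$. Thus (S.5) and (S.6) prove (6).

*Step 5: The plug-in rule.* Using $b_u^2-b_v^2\ge2b_v\gamma^\top\Delta_u$ in (S.3), we obtain

$$\frac{q_u-q_v}2\ge\frac{1-\tau}2\|\Delta_u\|^2-(s_u'\tilde Z-a\gamma)^\top\Delta_u,$$

where $|s_u'-1|\le\tau$ and $0\le a\le a_0=Cn\epsilon$. So $\hat y_J$ is correct if the four points $(1\pm\tau)\tilde Z$ and $(1\pm\tau)\tilde Z-a_0\gamma$ lie in $V=V_v(1-\tau)$. Again replace $\tilde Z$ by $Z$.

Each line parallel to $\gamma$ meets $V\setminus(V+a_0\gamma)$ in length at most $a_0\|\gamma\|\le C\sqrt d\,\epsilon$. With Lemma S.1, this shows that all four points lie in $V$ with probability at least $\Pr\{(1+\tau)Z\in V\}-C\sqrt d\,\epsilon$. Membership in $V$ depends on only $d$ coordinates in a suitable basis. Replacing $1+\tau$ by $\sqrt{1-\tau}$ therefore costs at most $C\sqrt d\,\tau$. Hence

$$\Pr\{\hat y_J(X)=Y\}\ge\mathrm EA^\circ\{1/(1-\tau)\}-C\sqrt d\,\epsilon .$$

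Now (S.6) and (4) prove (7). ∎

### S.3. Proof of Theorem 2

Assume $K<\infty$. Change coordinates so that $\hat\Sigma=I$, which gives $\|W\|^2\le1/\kappa$. Let $f_v,\hat f_v$ be the class densities, let $f,\hat f$ be the marginal densities of $X$, and let $\ell=\log(f/\hat f)$. Expectations and $L^k$ norms refer to the true model, and $\hat{\mathrm E}$ refers to the fitted one. Put

$$r=\log\frac{f_Y(X)}{\hat f_Y(X)},\qquad\xi=\nabla_xr=\mu_Y-\hat\mu_Y+(I-\Omega)(X-\mu_Y).$$

Let $\nu_i\in[1/2,2]$ be the eigenvalues of $\Sigma$. The formula for the divergence between normal laws gives

$$\mathrm E\|\xi\|^2=\mathrm E\|\mu_Y-\hat\mu_Y\|^2+\sum_i(\nu_i-1)^2/\nu_i\le CK.$$

Let $P_{mj}(x)$ and $\hat P_{mj}(x)$ be the true and fitted values of $\Pr(Y_m=j\mid X=x)$, and let $e_m=\sum_j|P_{mj}-\hat P_{mj}|$. We have $\nabla\ell=\mathrm E(\hat\mu_Y+\xi\mid X)-\hat{\mathrm E}(\hat\mu_Y\mid X)$. Multiplying by $W^\top$ and using (8),

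$$\sum_me_m^2\le C\|W^\top\nabla\ell\|^2+C\,\mathrm E(\|\xi\|^2\mid X).\tag{S.7}$$

The next lemma bounds the excess risk by squared probability errors, with no margin assumption.

*Lemma S.2.* $\mathcal E_H(\hat y_H)\le CM^{-1}\left(\sum_m\mathrm Ee_m^2+K\right)$.

*Proof.* We begin with a one-dimensional inequality. If $h>0$ is smooth with $(\log h)''\ge-\Lambda$, and $u\ge0$ is locally Lipschitz, then

$$\int u\,\mathbf 1\{0<t<\min(u,1)\}\,h\,dt\le C_\Lambda\int(u^2+u|u'|)\,h\,dt.\tag{S.8}$$

The function $\tilde h=he^{\Lambda t^2/2}$ is convex and comparable to $h$ on $[-1,2]$. Let $t_*$ minimize it there. Put $\Psi(t,u)=u\min(t_+,u)$ and $F(t)=\Psi\{t,u(t)\}-\Psi\{t_*,u(t)\}$. On $[-1,2]$,

$$|F|\le u^2,\qquad F\tilde h'\ge0,\qquad F'\ge u\mathbf 1(0<t<u)-4u|u'|\ \text{ a.e.}$$

Let $\chi$ be the 1-Lipschitz function equal to one on $[0,1]$ and zero outside $(-1,2)$. Then

$$\int F'\chi\tilde h=-\int F\chi'\tilde h-\int F\chi\tilde h'\le\int_{-1}^2u^2\tilde h,$$

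which proves (S.8).

Now fix $m$ and categories $j\neq k$ of positive fitted probability; other categories are selected by neither rule. Choose $w=w_{mk}$ so that $w^\top\hat\mu_v-\mathbf 1(v_m=k)$ is constant. It is a column of $W$, or minus the sum of the columns belonging to response $m$.

Along each line $x_0+tw$, the function $\log(\hat P_{mk}/\hat P_{mj})$ increases at unit rate. Choose $x_0$ so that it equals $t$. Along the line,

$$\hat P_{mi}'=\hat P_{mi}\{\mathbf 1(i=k)-\hat P_{mk}\},\qquad P_{mi}'=P_{mi}\{\mathbf 1(i=k)-P_{mk}\}+\operatorname{Cov}\{\mathbf 1(Y_m=i),w^\top\xi\mid X\}.$$

Thus $|e_m'|\le Ce_m+2\mathrm E(|w^\top\xi|\mid X)$. Since $\nabla^2\log f\succeq-\Omega$, the function $h(t)=f(x_0+tw)$ satisfies $(\log h)''\ge-C$.

Suppose that at $x$ the fitted rule selects $k$ and Bayes' rule selects $j$. Then $t\ge0$, $\hat P_{mk}\ge1/\bar c$, and

$$0\le P_{mj}-P_{mk}\le e_m-\hat P_{mk}(1-e^{-t}).$$

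If $e_m<1/(2\bar c)$, this forces $t<1$ and $t\le2\bar ce_m$. With $u=3\bar ce_m$, we obtain in all cases

$$P_{mj}-P_{mk}\le2\bar ce_m^2+u\,\mathbf 1\{0\le t<\min(u,1)\}.$$

Apply (S.8), integrate over the parallel lines, and sum over $j,k,m$. The lemma follows because $\sum_{m,k}\mathrm E(w_{mk}^\top\xi)^2\le C\,\mathrm E\|\xi\|^2\le CK$. ∎

It remains to bound $\mathrm E\|W^\top\nabla\ell\|^2$. Let $\mathcal L=\operatorname{tr}(WW^\top\nabla^2)$ and define

$$H=\frac{\mathcal Lf_Y}{f_Y},\qquad\hat H=\frac{\mathcal L\hat f_Y}{\hat f_Y},\qquad a=\frac{\mathcal Lf}f=\mathrm E(H\mid X),\qquad b=\frac{\mathcal L\hat f}{\hat f}=\hat{\mathrm E}(\hat H\mid X).$$

For $T\in(0,\infty]$, integrate $\int e^{\min(\ell,T)}\mathcal L\hat f-\int\min(\ell,T)\,\mathcal Lf$ by parts. All integrands have Gaussian decay, and the result is

$$\mathrm E\{\|W^\top\nabla\ell\|^2\mathbf 1(\ell<T)\}=\mathrm E\{be^{-(\ell-T)_+}\}-\mathrm E\{a\min(\ell,T)\}.\tag{S.9}$$

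Under their respective models, $H$ and $\hat H$ have the form $\sum_i\alpha_i(Z_i^2-1)$, with at most $\bar cM$ terms and $0\le\alpha_i\le2/\kappa$. They are therefore of order $\sqrt M$ rather than $M$, which is the source of the gain. Their moment generating functions and Jensen's inequality give

$$\|a\|_{L^2}\le\|H\|_{L^2}\le C\sqrt M,\qquad\mathrm E(a_--x\sqrt M)_+\le C\sqrt Me^{-cx^2},\qquad\hat{\mathrm E}e^{c|b|/\sqrt M}\le C,$$

for $x\geq0$, where $a_-=\max(-a,0)$. Since $\mathrm E\ell\le K$, the Donsker–Varadhan inequality gives $\mathrm E|b|\le C\sqrt M(1+K)$. Since $\mathrm Ee^{-\ell}=1$, we also have $\mathrm E\ell_-^2\le2$ and $\mathrm E\ell_+\le1+K$.

*Proof of (i).* Assume $\zeta<1$ and take $T=\sqrt M$, so that $\Pr(\ell\ge T)\le\zeta$. For $x\ge0$,

$$-a\min(\ell,T)\le|a|\ell_-+x\sqrt M\,\ell_++T(a_--x\sqrt M)_+ .$$

So (S.9) is at most $CM\{(1+x)\zeta+e^{-cx^2}\}$. Choose $x=C\sqrt{\log(e/\zeta)}$. Use (S.7) on $\{\ell<T\}$ and $e_m\le2$ elsewhere, and apply Lemma S.2.

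*Proof of (ii).* Here $K\le CD$. By (S.7), Lemma S.2 and (S.9) with $T=\infty$, it suffices to prove

$$\mathrm E(b-a\ell)\le C\sqrt M\,D.\tag{S.10}$$

Given $Y$, the quadratic polynomial $r$ has mean in $[0,CD]$, and its variance is at most $CD$ by the Poincaré inequality. Put $L=e^{-r}$ and $\lambda=e^{-\ell}=\mathrm E(L\mid X)$. Let $D_0$ be a small constant.

Suppose $D\ge D_0$. Jensen's inequality gives $\ell\le\mathrm E(r\mid X)$, so $\|\ell\|_{L^2}\le\sqrt2+\|r\|_{L^2}\le CD$. The bounds on $a$ and $b$ then give (S.10).

Suppose $D<D_0$. By (F4), applied conditionally on $Y$,

$$\|e^{|r|}-1\|_{L^4}\le\sum_{k\ge1}\frac{(Ck\sqrt D)^k}{k!}\le C\sqrt D .$$

Both $\lambda$ and $\lambda^{-1}$ are at most $\mathrm E(e^{|r|}\mid X)$. Hence $L-1$, $\lambda-1$ and $\lambda^{-1}-1$ have $L^4$ norms at most $C\sqrt D$. Next,

$$H-\hat H=\operatorname{tr}\{WW^\top(I-\Omega)\}+2(\nabla\log f_Y)^\top WW^\top\xi-\|W^\top\xi\|^2,$$

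so $\|H-\hat H\|_{L^2}\le C\sqrt{MD}$. Using $\mathrm Ea=\mathrm E(\lambda b)=0$ and $\lambda b=\mathrm E(L\hat H\mid X)$,

$$\begin{aligned}\mathrm E(b-a\ell)&=\mathrm E\{(1-\lambda)(b-a)\}-\mathrm E\{a(\lambda-1-\log\lambda)\}\\&=\mathrm E\left[(\lambda^{-1}-1)\{L(\hat H-H)+(L-1)(H-a)\}\right]-\mathrm E\{a(\lambda-1-\log\lambda)\}.\end{aligned}$$

Since $0\le\lambda-1-\log\lambda\le(\lambda-1)(1-\lambda^{-1})$, Hölder's inequality with exponents $(4,4,2)$ bounds every term by $C\sqrt MD$. This proves (S.10).

*Proof of (iii).* Add $\mathrm N_p(0,tI)$ noise to $X$ in both models, where $t\le\delta$. The new pair satisfies the hypotheses with $\kappa/2$ in place of $\kappa$, and its divergence is at most $K$. Its Bayes risk is at most $R_H^*(1+2\delta)$, because $\Sigma+tI\preceq(1+2\delta)\Sigma$.

By (S.7) and Lemma S.2, the excess risk for the new pair is at most $C(\mathrm E\|\nabla\ell_t\|^2+K)/M$, where $\ell_t$ is the new log density ratio. By (F5), $\int_0^\delta\mathrm E\|\nabla\ell_t\|^2dt\le2K$. Averaging over $t$ completes the proof. ∎

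### S.4. Proof of Theorem 3

In this section constants depend only on $\bar c$. We first build a model whose Bayes risk falls abruptly as the signal grows. We then add weak predictors that help Bayes' rule but cannot be learned.

Code the categories of response $m$ as the unit-length vertices of a centered regular simplex in $\mathbb R^{c_m-1}$. Concatenate the codes into $\sigma(v)\in\mathbb R^d$. Then $\|\sigma(v)\|^2=M$ and $\mathrm E\sigma(Y)\sigma(Y)^\top\preceq I$. Also, $\sigma(v)-J\phi(v)$ is constant for a matrix $J$ with $I\preceq J^\top J\preceq CI$.

For a function $S$ on $\mathcal C$, let $r_\bullet(\theta)$ be the Bayes risk for predicting $Y$ from $S(Y)$ and $V_\theta=\sqrt\theta\sigma(Y)+Z$, where $Z$ is standard normal. This risk is nonincreasing in $\theta$. Put $\omega=\{\sqrt{\kappa M}+\log(eM)\}/M$.

*Lemma S.3.* There are $0<w\le\min(1,C\omega)$ and an integer vector $a$ such that, with $S=a^\top\phi$, both losses satisfy $r_\bullet(\kappa+w)-r_\bullet(\kappa+3w)\ge c$.

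*Proof.* For $M$ below any fixed constant, take $a=0$ and $w=1$, and use $r_\bullet(2)>r_\bullet(3)$. Otherwise take $w=C_1\omega$ for a large constant $C_1$ chosen below, with $M$ large enough that $3w\le1$.

Let $\iota_\theta=-\log\Pr(Y\mid V_\theta)$ and $\mathsf H(\theta)=\mathrm E\iota_\theta$. The entropy $\mathsf H$ is a sum over responses. By (F5), there is $c_2>0$ with $\mathsf H\ge c_2M$ and $\mathsf H'\le-c_2M$ on $[0,2]$.

Given $Y$, the variable $\iota_\theta$ is $2\sqrt{\theta M}$-Lipschitz in $Z$, and by symmetry its law does not depend on $Y$. Hence, for $\theta\le\kappa+3w$,

$$\operatorname{Var}\iota_\theta\le4\theta M\le16C_1(M\omega)^2 .$$

Set $\mathsf H_0=\mathsf H(\kappa+2w)$, $Q=\lceil e^{\mathsf H_0}\rceil$ and $x=c_2Mw/4$. Draw $a$ uniformly from $[Q]^d$. Two distinct elements of $\mathcal C$ share a value of $S$ with probability at most $1/Q$. The function $S$ takes at most $MQ+1\le e^{\mathsf H_0+x}$ values when $C_1$ is large. Put $\beta=64/(c_2^2C_1)+e^{-c_2C_1/4}$.

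At $\theta=\kappa+w$ we have $\mathsf H(\theta)\ge\mathsf H_0+4x$. For each value of $V_\theta$, a rule has at most $e^{\mathsf H_0+x}$ possible outputs. By Chebyshev's inequality, for every $a$,

$$1-r_J(\kappa+w)\le\Pr(\iota_\theta<\mathsf H_0+2x)+e^{-x}\le\beta .$$

At $\theta=\kappa+3w$ we have $\mathsf H(\theta)\le\mathsf H_0-4x$. At most $e^{\iota_\theta}$ combinations are as probable as $Y$ given $V_\theta$. Bayes' rule errs only if another of them shares the value $S(Y)$. Thus

$$\mathrm E_a\,r_J(\kappa+3w)\le\Pr(\iota_\theta>\mathsf H_0-x)+e^{-x}\le\beta .$$

Choose $c_3>0$, independent of $C_1$, with $\sum_{j\le c_3M}\binom Mj\bar c^{2j}\le e^{c_2M/2}$. The sum bounds the number of differences $\phi(u)-\phi(v)$ for pairs at Hamming distance at most $c_3M$. For large $M$, with probability at least $3/4$, no such pair shares a value of $S$. By Markov's inequality, some $a$ has this property and also $r_J(\kappa+3w)\le2\beta$.

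For this $a$, a prediction with at most $c_3M/2$ errors determines $Y$, given $S(Y)$. Hence $(c_3/2)r_J\le r_H\le r_J$. Both risks therefore fall by at least $c_3(1-\beta)/2-2\beta$, which exceeds $c_3/4$ for large $C_1$. ∎

Fix a loss and write $r=r_\bullet$. The minimax risk $\mathcal R$ is nonincreasing in $n$. It suffices to prove $\mathcal R\ge cp/(nw)$ for $n\ge p/w$, in which case $n\ge cM^{3/2}$.

Let $q=p-d-1\ge\max(4d,p/2)$. For known $\theta\ge\kappa$ and $L>0$, consider

$$X=\left(L\,S(Y),\ \sqrt\theta\,\sigma(Y),\ A\sigma(Y)\right)+\mathrm N_p(0,I).$$

The unknown $q\times d$ matrix $A$ has independent $\mathrm N(0,\alpha/n)$ entries, where $\alpha\le1$ is a small constant. Every draw satisfies (3) with $B^\top B\succeq\kappa I$.

We use repeatedly that $A_1z+\mathrm N(0,I)$ can be simulated from $A_2z+\mathrm N(0,I)$ whenever $A_1^\top A_1\preceq A_2^\top A_2$.

*The Bayes rule.* As $L\to\infty$, the first coordinate reveals $S(Y)$. The limiting Bayes risk given $A$ is therefore at most $r(\theta+g)$, where $g=\lambda_{\min}(A^\top A)$. By (F1), $g\ge\alpha q/(16n)$ with probability at least $1-e^{-1/8}$. Hence $\mathrm E\min(g,w)\ge c\alpha p/n$.

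*Any learned rule.* Give the learner $S(Y)$, the training responses, and $\sqrt{\|\Gamma_\sigma\|}A+\mathbf G$, where $\Gamma_\sigma=\sum_i\sigma(y_i)\sigma(y_i)^\top$ and $\mathbf G$ is a standard normal matrix. The training predictors can be simulated from this information.

Given the training information, $A$ equals its posterior mean $\bar A$ plus independent centered normal entries of equal variance. Because $\|\sigma(v)\|$ is constant, the last block of $X$ is then $\bar A\sigma(Y)$ plus isotropic noise of variance at least one, independent of $Y$. The learner's risk is thus at least $\mathrm Er(\theta+\bar g)$, where $\bar g=\|\bar A\|^2$.

Given the training responses, the entries of $\bar A$ are independent centered normals with a common variance at most $(\alpha/n)^2\|\Gamma_\sigma\|$. By (F2), $\mathrm E\|\Gamma_\sigma\|\le2n+M\log d\le Cn$. So $\mathrm E\bar g\le C\alpha^2p/n$.

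*Comparison.* For every $\theta\ge\kappa$ we have shown $\mathcal R\ge\mathrm E\{r(\theta+\bar g)-r(\theta+g)\}$. The laws of $g$ and $\bar g$ do not depend on $\theta$. For $y\ge0$,

$$\int_\kappa^{\kappa+3w}\{r(\theta)-r(\theta+y)\}\,d\theta=\int_0^y\{r(\kappa+z)-r(\kappa+3w+z)\}\,dz .$$

By Lemma S.3, this lies between $c\min(y,w)$ and $y$. Integrating over $\theta$ gives

$$3w\mathcal R\ge c\,\mathrm E\min(g,w)-\mathrm E\bar g\ge(c\alpha-C\alpha^2)p/n .$$

A small $\alpha$ proves (9).

For mean estimation, take $\alpha=1$. Each row of $A$ has posterior covariance $(nI+\Gamma_\sigma)^{-1}$, whose expectation dominates $I/(2n)$ by Jensen's inequality. The Bayes error is therefore at least $qM/(2n)\ge pM/(4n)$. ∎

*Bounded effects.* For binary responses, round $Q$ up to a power of two and let $S$ consist of $\log_2Q$ independent uniform parity checks. The proof of Lemma S.3 still applies. For large $C_1$, we have $QM^22^{-M}\le2M^2e^{-2c_2Mw}<1/4$. We may therefore also require that no combination of the checks has weight one or two.

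Let $\pi$ be uniform on $\{S=0\}$, which makes the responses pairwise independent and marginally uniform. Replace the first coordinate of $X$ by pure noise. All cosets of $\{S=0\}$ are equivalent under sign changes, so $r_\bullet$ is unchanged and the argument above applies. Finally, $B^\top B\preceq CI$ unless $\|A\|>1$, which has probability at most $e^{-cn}$. Discarding this event preserves (9) for large $n$, and monotonicity in $n$ covers the rest.

### S.5. Proofs of the Corollaries

*Proof of Corollary 1.* Take $\Sigma=I$ and assume $p/n$ is small. Let $e=\|\hat\Theta-\Theta\|+\|\hat\Sigma-I\|$. By (F1), $\mathrm E(e^2\mathbf 1_{\mathcal A})\le Cp/n$. At a cost of $\rho_n+Cp/n$, we may assume that $\mathcal A$ holds and $e$ is below a small constant. Let $\hat B$ be the last $d$ columns of $\hat\Theta$. Then $\hat B^\top\hat\Omega\hat B\succeq(\kappa/8)I$.

Project $X$ orthogonally onto the span of the columns of $B$ and $\hat\Omega\hat B$. This projection is sufficient for $Y$ in both the true and fitted models. It therefore changes neither the rules nor $R_H^*(\cdot)$.

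The projected models satisfy (8) with constant $\kappa/8$, taking for $W$ the main-effect columns of $\hat\Omega\hat B(\hat B^\top\hat\Omega\hat B)^{-1}$. They have dimension at most $2d$, so

$$D\le Cde^2,\qquad K\le\mathrm{KL}(\pi\|\hat\pi)+Cde^2.$$

Parts (iii) and (ii) of Theorem 2 give the two bounds. Part (i), with Pinsker's and Markov's inequalities, gives the consistency claim. ∎

*Proof of Corollary 2.* The uniform distribution satisfies Assumption 2 with $\kappa_0=\bar c^{-2}$. Part (i) therefore follows from (7), Corollary 1 and Theorem 3. For its last claim, note that $n/(p\sqrt M)\to\infty$ implies $\sqrt M\log(n)/n\to0$, since $M\le p$.

For (ii), Assumption 1 holds with $\kappa/2$ for all $t\in[1,2]$. Since $R_\bullet^*$ is nondecreasing with values in $[0,1]$,

$$\int_1^2\left[R_\bullet^*\{(1+2\delta)t\}-R_\bullet^*(t)\right]\frac{dt}t\le\log(1+2\delta).$$

Use (6) with $\delta=C_0\epsilon_n$, and Corollary 1 with $\delta=\sqrt{p/n}$. If either choice exceeds one, the corresponding claim is trivial. ∎

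*Proof of Corollary 3.* Necessity follows from Theorem 3 with $s$ in place of $p$, after centering the first coordinate and appending pure noise coordinates.

For sufficiency, let $\lambda^2=C\{d+\log(pn)\}/n$. With probability at least $1-\rho_n-1/n$, every row of the least squares estimate of $B$ has error at most $\lambda$. Set to zero the estimated rows of norm at most $\lambda$. The result $\tilde B$ satisfies $\|\tilde B-B\|_F^2\le4s\lambda^2$.

Next, raise to $\sqrt\kappa$ any singular value of $\Omega^{1/2}\tilde B$ that is smaller. This is a nearest-point projection, in Frobenius norm, onto a set containing $\Omega^{1/2}B$. It therefore at most doubles the error. Call the result $\Omega^{1/2}\check B$.

The model with means $\check B\{\phi(v)-\mathrm E\phi(Y)\}$ satisfies (8), and its divergence is $K\le Cs\{M+\log(pn)\}/n$. Since $\log(pn)\le\log(n/s)+O(M)$, the condition $n/(s\sqrt M)\to\infty$ gives $K=o(\sqrt M)$. It also gives $\rho_n\to0$. Theorem 2(i) and Pinsker's inequality complete the proof. ∎
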